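\documentclass[12pt]{article}
\usepackage{amsmath, amssymb, amsfonts}
\usepackage{amsthm}
\usepackage{geometry}
\usepackage{cite}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}

\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]

\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]

\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\cP}{\mathcal P}
\newcommand{\cM}{\mathcal M}
\newcommand{\Lip}{\mathrm{Lip}}

\title{Universality of weight agnostic neural networks\\ with shared and with independent weights}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Gaier and Ha asked to what extent the architecture of a neural network can
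solve a task when no weight is learned. We answer the approximation-theoretic
form of this question. Each node applies $t$, $-t$, or a fixed activation
$\sigma$, and the graph must be chosen before anything is known about the
weights beyond a prescribed range. Suppose first that all edges share one
unknown weight from a compact set $W$. For every locally Lipschitz
nonpolynomial $\sigma$ with a polynomial asymptote, we determine the sets $W$
for which all continuous functions can be approximated. The condition is
$0\notin W$ for tanh, the logistic function and GELU, and
$W\cap\Z=\emptyset$ for ReLU. Suppose next that the weights are drawn
independently from an unknown member of a family of laws on a bounded
interval. For the logistic function, universality holds if and only if the
means of these laws are bounded away from zero. In that case one graph
approximates the target uniformly, with high probability, under every law of
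the family. The same statement is false for tanh.
\end{abstract}

\section{Introduction}

Weight agnostic neural networks were proposed by Gaier and Ha
\cite{GaierHa2019} to find out how much of the solution of a task can be
stored in the wiring of a network. The weights of such a network are not
trained. Its graph is found by search, each node receives an activation from a
short list, and all edges receive one and the same weight. The network is
expected to work whichever value this weight takes. The list in
\cite{GaierHa2019} contains the identity, its negative, and standard
nonlinearities such as the logistic function, tanh and ReLU.

Gaier and Ha found graphs that perform well on control and classification
tasks with a shared weight drawn at random from $[-2,2]$. They also observed
that their graphs fail when each edge draws its own weight from this interval,
and they pointed to the consistency of signs as the reason. These experiments
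leave two questions open. Which functions can be encoded by a graph alone? Is
the sharing of the weight, or of its sign, needed?

Classical universal approximation theorems \cite{Leshno1993,KidgerLyons2020}
do not apply here. They assert that suitable weights exist, whereas we need a
graph for which all weights, or most of them, are suitable. We now make this
precise.

\begin{definition}\label{def:arch}
Let $\sigma:\R\to\R$ be continuous. An \emph{architecture} with $n$ inputs is
a finite directed acyclic graph without multiple edges. It has $n+1$
designated \emph{sources}, which have no incoming edges and take the values
$x_1,\dots,x_n$ and $1$. Every other node $v$ has a label $a_v$, which is one
of the functions $t$, $-t$, $\sigma(t)$. Given weights $\omega=(\omega_{uv})$
on the edges, this node takes the value
\[
h_v=a_v\Bigl(\sum_{u\to v}\omega_{uv}h_u\Bigr).
\]
One node with label $t$ is the \emph{output}. Its value is denoted by
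$N(x;\omega)$, and by $N(x;w)$ when all weights equal the number $w$.
\end{definition}

Biases enter only through edges from the source $1$. Thus an architecture
contains no adjustable real number.

\begin{definition}
Let $W\subset\R$ be nonempty and compact. We call $\sigma$ \emph{universal on
$W$} if, for every $n$, every compact $K\subset\R^n$, every $f\in C(K)$ and
every $\varepsilon>0$, some architecture satisfies
\[
\sup_{x\in K}|N(x;w)-f(x)|\le\varepsilon\qquad\text{for all }w\in W.
\]
Let $\cM$ be a nonempty family of probability laws on $\R$. We call $\sigma$
\emph{universal on $\cM$} if, for all such $n,K,f,\varepsilon$, some
architecture satisfies
\[
\Prob_\mu\Bigl(\sup_{x\in K}|N(x;\omega)-f(x)|\le\varepsilon\Bigr)
\ge1-\varepsilon\qquad\text{for all }\mu\in\cM,
\]
where under $\Prob_\mu$ the weights are independent with law $\mu$.
\end{definition}

Some relation between the weights has to be assumed. If each could be chosen
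adversarially in an interval, rescaling the edges into the output would
rescale $N$.

Several lines of work restrict the role of the weights. Universality is known
for shallow networks with unit weights and two types of neurons
\cite{Khan2017}, for univariate networks with fixed inner weights and a
specially constructed activation \cite{GuliyevIsmailov2018}, and for deep
networks with one-bit weights \cite{GunturkLi2021}. Closest to our shared
weight setting is the theorem of Ismailov \cite{Ismailov2026} that
Kolmogorov--Arnold networks are universal with the edge functions $0$, $1$,
$t$, $-t$, $t/2$ and one continuous nonpolynomial function. In all of these
results the designer knows the numerical values on the edges. Random weights
appear in random feature models \cite{IgelnikPao1995} and in strong lottery
ticket theorems \cite{Malach2020}. There the output layer or the pruning mask
is selected after the weights have been seen. We know of no earlier
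universality theorem in which the whole network is fixed before an unknown
weight, or an unknown law of the weights, is chosen.

For a shared weight, we first identify the sets $W$ on which every continuous
non-affine activation is universal (Theorem~\ref{thm:integer}). We then prove
that a nonpolynomial activation with a polynomial asymptote is universal on
$W$ as soon as it is universal at each point of $W$
(Theorem~\ref{thm:glue}). For locally Lipschitz activations of this kind, this
gives an exact criterion (Theorem~\ref{thm:shared}). Under a mild smoothness
assumption, a trained network with bounded weights and signals can be
converted into a weight agnostic one, with an overhead that is polynomial in
the depth and polylogarithmic in the size and the accuracy
(Theorem~\ref{thm:size}).

Our main result concerns independent weights. The logistic function is
universal on a family of laws on a bounded interval if and only if their means
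are bounded away from zero (Theorem~\ref{thm:iid}). Neither sharing nor a
common sign is needed. On the other hand, no architecture can approximate
even the constant $1$ under the uniform law on $[-2,2]$. The activation
matters too: tanh fails for a law supported on positive numbers
(Proposition~\ref{prop:tanh}).

\section{A simple universality result based on integer polynomials}

This section sets up the basic operations and treats the sets $W$ for which
linear nodes alone can remove the dependence on the weight.

A \emph{relay} of sign $s=\pm1$ from $u$ to $v$ is a path $u\to r\to v$
through a new node $r$ with label $st$. It adds
$s\,\omega_{ur}\omega_{rv}h_u$ to the argument of $v$. With a shared weight,
this is $sw^2h_u$. Two nodes may be joined by any number of relays.

Let $\cP$ be the set of finite sums $w^2\sum_i s_ih_i(x,w)$, where $s_i=\pm1$
and the $h_i$ are node values of architectures with shared weight $w$.
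Repetitions are allowed. Architectures can be merged along their sources, so
every element of $\cP$ is the output of an architecture. Conversely,
$w^2N\in\cP$ for every output $N$. The set $\cP$ is an additive group, and
\begin{equation}\label{eq:rules}
w^2,\ w^2x_j\in\cP,\qquad\qquad
g\in\cP\ \Longrightarrow\ wg,\ w^2\sigma(g)\in\cP .
\end{equation}
To obtain $wg$, pass each $h_i$ through one more node with label $t$. An
element of $\cP$ may also be substituted for an input of another element. The
closure $\overline{\cP}$ of $\cP$ in $C(K\times W)$ is again a group satisfying
\eqref{eq:rules}.

The following lemma goes back to de Leeuw and Katznelson
\cite{deLeeuwKatznelson1963}. The passage from finite differences to squares
and products is used for networks in \cite{KidgerLyons2020,Ismailov2026}.

\begin{lemma}\label{lem:algebra}
Let $X$ be a compact metric space, and let $V\subset C(X)$ be a closed linear
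subspace that contains the constants and separates points. Suppose that
$\tau(g)\in V$ for all $g\in V$, where $\tau:\R\to\R$ is continuous and
non-affine. Then $V=C(X)$.
\end{lemma}

\begin{proof}
Choose a smooth compactly supported $\rho$ such that $\tau_1=\tau*\rho$ is
non-affine, and a point $t_0$ with $\tau_1''(t_0)\ne0$. For $g\in V$, the
function $\tau_1(g)$ is a uniform limit of linear combinations of the
functions $\tau(g-t)$, so it lies in $V$. As $\delta\to0$,
\[
\delta^{-2}\bigl(\tau_1(t_0+\delta g)-2\tau_1(t_0)+\tau_1(t_0-\delta g)\bigr)
\longrightarrow\tau_1''(t_0)\,g^2
\]
uniformly. Hence $V$ is closed under squares, and so under products. The
Stone--Weierstrass theorem applies.
\end{proof}

\begin{theorem}\label{thm:integer}
For a nonempty compact set $W\subset\R$, the following are equivalent:
\begin{itemize}
\item[(i)] every continuous non-affine $\sigma$ is universal on $W$;
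\item[(ii)] $\sigma(t)=t^2$ is universal on $W$;
\item[(iii)] the ring $\Z[w]$ of integer polynomials is dense in $C(W)$.
\end{itemize}
These conditions hold whenever $W\subset(k,k+1)$ for an integer $k$.
\end{theorem}

\begin{proof}
Clearly (i) implies (ii). If $\sigma(t)=t^2$, then $N(0;w)\in\Z[w]$ for every
architecture. So under (ii) the closure of $\Z[w]$ is a ring containing $1/2$.
It then contains all polynomials with dyadic coefficients, which gives (iii).

Assume (iii). Then $W$ contains no integer, and in particular $0\notin W$. By
\eqref{eq:rules}, the group $\overline{\cP}$ is closed under multiplication by
$\Z[w]$, hence by $C(W)$. Multiplying by $w^{-2}$, we see that it is a linear
space containing $1,w,x_1,\dots,x_n$ and closed under $g\mapsto\sigma(g)$.
Lemma~\ref{lem:algebra} gives $\overline{\cP}=C(K\times W)$, and (i) follows.

Finally, if $W\subset(k,k+1)$, the integer polynomials
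$\frac12\bigl(1-(2w-2k-1)^{2m}\bigr)$ converge to $1/2$ uniformly on $W$. As
above, this implies (iii).
\end{proof}

Condition (iii) is a classical subject; see \cite{Ferguson1980}. It is not a
pointwise condition. It holds for $\{\sqrt2\}$ and for $\{-\sqrt2\}$, but not
for their union, because $p(\sqrt2)+p(-\sqrt2)\in2\Z$ for all $p\in\Z[w]$. So
universality for each known weight does not in general give universality for
an unknown one.

\section{Universality with an unknown shared weight}

We now allow an arbitrary compact set $W$ and use the nonlinear nodes to
separate different values of the weight.

We call $\sigma$ \emph{admissible} if it is continuous and nonpolynomial, and
there is a polynomial $p$ such that $\sigma(t)-p(t)\to0$ as $t\to+\infty$ or
as $t\to-\infty$. Write $\Delta_c\sigma(t)=\sigma(t+c)-\sigma(t)$. An
admissible function satisfies
\begin{equation}\label{eq:nonzero}
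\Delta_c^r\sigma\not\equiv0\qquad\text{for all }c\ne0,\ r\ge1 .
\end{equation}
Indeed, otherwise $\Delta_c^r(\sigma-p)\equiv0$ for large $r$. For each $t$,
the sequence $(\sigma-p)(t+kc)$ would then be a polynomial in $k\in\Z$ that
tends to zero in one direction. This forces $\sigma=p$.

\begin{definition}
An integer $w$ is \emph{resonant} for $\sigma$ if there is a discrete subgroup
$\Lambda\subset\R$ such that $w\in\Lambda$ and
\[
\sigma(w\lambda)\in\Lambda,\qquad\sigma(w\lambda+w)\in\Lambda
\qquad\text{for all }\lambda\in\Lambda .
\]
\end{definition}

The integer $0$ is always resonant, with $\Lambda=\sigma(0)\Z$. We first
settle the case of a known weight.

\begin{proposition}\label{prop:point}
Let $\sigma$ be admissible and locally Lipschitz, and let $w\in\R$. Then
$\sigma$ is universal on $\{w\}$ if and only if $w$ is not a resonant integer.
\end{proposition}

\begin{proof}
Let $w$ be resonant and take $x=0$. By induction, every node other than a
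source has an argument $w\lambda$ or $w\lambda+w$ with $\lambda\in\Lambda$,
and a value in $\Lambda$. So constants outside $\Lambda$ cannot be
approximated.

If $w\notin\Z$, universality follows from Theorem~\ref{thm:integer}. Let $w$
be a nonresonant integer, so that $w\neq0$. Let $\Lambda$ be the set of finite
sums of values of non-source nodes, in architectures that do not use the
inputs. By taking disjoint copies, we can write each $\lambda\in\Lambda$ as a
sum over distinct nodes of one architecture. Adding one node shows that
$\Lambda$ contains $w$, $-|w|\lambda$, $\sigma(w\lambda)$ and
$\sigma(w\lambda+w)$. Since $-\lambda=-|w|\lambda+(|w|-1)\lambda$, the set
$\Lambda$ is a group. It is not discrete, and hence it is dense. As
$w^2\Lambda\subset\cP$, the group $\overline{\cP}\subset C(K)$ contains all
constants.

Put $\tau=\Delta_1\sigma$. For $0\le\theta\le1$ we have, locally uniformly in
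$t$,
\begin{equation}\label{eq:pwm}
\sum_{j=0}^{k-1}\Bigl[\sigma\Bigl(t+\frac{j+\theta}{k}\Bigr)
-\sigma\Bigl(t+\frac jk\Bigr)\Bigr]\longrightarrow\theta\,\tau(t)
\qquad(k\to\infty).
\end{equation}
To see this, write the left side as the integral of $\sigma'(t+\cdot)$ over
$\bigcup_j[j/k,(j+\theta)/k]$, and the right side as
$\theta\int_0^1\sigma'(t+s)\,ds$. The claim is clear for a continuous
integrand. It follows in general by approximating $\sigma'$ in $L^1$ on a
bounded interval.

Let $V=\{g:\ cg\in\overline{\cP}\text{ for all }c\in\R\}$. This is a closed
linear subspace containing the constants. By \eqref{eq:rules} and
\eqref{eq:pwm}, $\tau(g)\in V$ for every $g\in\overline{\cP}$. By
\eqref{eq:nonzero}, $\tau$ is not a polynomial. So $\tau$ is itself
admissible, and \eqref{eq:nonzero} shows that it is not periodic. The
functions $\tau(w^2x_j+c)$, $c\in\R$, therefore separate the points of $K$.
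Lemma~\ref{lem:algebra} gives $V=C(K)$.
\end{proof}

The next theorem glues together architectures built for different weights.

\begin{theorem}\label{thm:glue}
Let $\sigma$ be admissible and let $W$ be compact. If $\sigma$ is universal on
$\{w\}$ for every $w\in W$, then $\cP$ is dense in $C(K\times W)$ for every
compact $K\subset\R^n$.
\end{theorem}

\begin{proof}
Since $N(x;0)=0$, we have $0\notin W$. We assume that the asymptote $p$ is at
$+\infty$; in the other case, replace $+z$ by $-z$ in \eqref{eq:local}. Fix
$r\ge1$ with $r>\deg p$ and put
\[
\Phi(t,w)=w^2\Delta_{w^2}^r\sigma(t).
\]
By \eqref{eq:rules}, $\Phi(g,w)\in\cP$ for $g\in\cP$. As $t\to+\infty$,
$\Phi(t,w)\to0$ uniformly on $W$. In particular, $\Phi$ is uniformly
continuous on every set $[-T,\infty)\times W$. By \eqref{eq:nonzero}, no
function $\Phi(\cdot,w)$ is constant.

Let $f\in C(K\times W)$ and $\varepsilon>0$. As $\cP$ is a group, we may assume
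$f\ge0$. Let $\chi$ equal $1$ on $[-\frac14,\frac14]$, vanish outside
$[-\frac34,\frac34]$, and interpolate linearly in between. Then
$\sum_{k\in\Z}\chi(u-k)=1$.

\medskip
We first work near a fixed $w_0\in W$. Choose $s,s'\in\R$ such that
\[
\eta:=\Phi(s',w_0)-\Phi(s,w_0)\in(0,\varepsilon)
\]
and such that, between $s$ and $s'$, the function $\Phi(\cdot,w_0)$ stays
between its values at these points. For this, fix two nearby levels that are
attained in some compact interval, and take a closest pair of points of that
interval at which they are attained. Choose $J$ with $J\eta>\max f$. Writing
$[y]_0^1=\min(1,\max(0,y))$, set
\[
\psi_j(x,u)=s+(s'-s)\Bigl[\frac{\chi(u)f(x,w_0)}{\eta}-j\Bigr]_0^1,
\qquad 0\le j<J .
\]
At each point at most one of these brackets differs from $0$ and $1$. Hence
\[
\Bigl|\sum_j\bigl(\Phi(\psi_j,w_0)-\Phi(s,w_0)\bigr)-\chi(u)f(x,w_0)\Bigr|
\le\eta .
\]
Also, $\psi_j=s$ for $|u|\ge\frac34$.

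By universality at $w_0$ with $n+1$ inputs, there are $g_j,g_*\in\cP$ such that
$g_j(x,w_0^2u,w_0)$ and $g_*(x,w_0^2u,w_0)$ approximate $\psi_j(x,u)$ and $s$
on $K\times[-2,2]$ as closely as we wish. Define
\begin{equation}\label{eq:local}
D(x,u,w,z)=\sum_j\Bigl(\Phi\bigl(g_j(x,w^2u,w)+z,w\bigr)
-\Phi\bigl(g_*(x,w^2u,w)+z,w\bigr)\Bigr).
\end{equation}
If the approximations are close enough, there are a neighborhood $U$ of $w_0$
in $W$ and a number $z_0>0$ such that, for $x\in K$ and $w\in U$,
\begin{equation}\label{eq:localbound}
|D(x,u,w,z)-\chi(u)f(x,w)|<2\varepsilon
\end{equation}
in each of the two regions
\[
|u|\le\tfrac34,\quad 0\le z\le z_0,\qquad\text{and}\qquad
\tfrac34\le|u|\le2,\quad z\ge0 .
\]
In the first region this follows from continuity. In the second, $\chi=0$ and
each $g_j$ is close to $g_*$, so it follows from the uniform continuity of
$\Phi$ on half-lines.

\medskip
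We now cover $W$ by finitely many such neighborhoods. Choose a positive
integer $q$ so large that each nonempty set
\[
W_k=\{w\in W:\ |qw-k|\le2\},\qquad k\in\Z,
\]
lies in one of them, and let $D_k$ be the corresponding function
\eqref{eq:local}. Only finitely many $k$ occur. With $u_k=qw-k$, put
\[
F_k(x,w)=D_k\bigl(x,u_k,w,w^2u_k^{2m}\bigr).
\]
Both $w^2u_k$ and $w^2u_k^{2m}$ lie in $\cP$, so $F_k\in\cP$.

Let $m\to\infty$. Where $|u_k|\le\frac34$, we have $w^2u_k^{2m}\to0$
uniformly. So for large $m$, \eqref{eq:localbound} gives
$|F_k-\chi(u_k)f|<2\varepsilon$ on all of $K\times W_k$. On
$W\setminus W_k$ we have $w^2u_k^{2m}\to+\infty$ uniformly, while the
functions $g_j$ and $g_*$ in \eqref{eq:local} are bounded independently of
$m$. Hence $F_k\to0=\chi(u_k)f$ uniformly there. Each $w$ belongs to at most
five sets $W_k$. For large $m$ we conclude that
$|\sum_kF_k-f|<11\varepsilon$ on $K\times W$.
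\end{proof}

\begin{theorem}\label{thm:shared}
Let $\sigma$ be admissible and locally Lipschitz, and let $W\subset\R$ be
nonempty and compact. The following are equivalent:
\begin{itemize}
\item[(i)] $\sigma$ is universal on $W$;
\item[(ii)] the outputs $N(x;w)$ are dense in $C(K\times W)$ for every $n$ and
every compact $K\subset\R^n$;
\item[(iii)] $W$ contains no resonant integer.
\end{itemize}
\end{theorem}

\begin{proof}
Clearly (ii) implies (i), and (i) implies (iii) by
Proposition~\ref{prop:point}. The same proposition and Theorem~\ref{thm:glue}
show that (iii) implies (ii).
\end{proof}

\begin{corollary}\label{cor:examples}
The logistic function, tanh, the Gaussian, softplus, GELU, SiLU and ELU are
universal on $W$ if and only if $0\notin W$. ReLU and the absolute value are
universal on $W$ if and only if $W\cap\Z=\emptyset$.
\end{corollary}

\begin{proof}
All these functions are admissible and Lipschitz. If $w\ne0$ is resonant, the
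numbers $\sigma(-kw^2)$, $k\ge1$, lie in a discrete subgroup of $\R$. For the
functions of the first list they converge without ever reaching their limit,
which is impossible. For ReLU and the absolute value, every integer is
resonant with $\Lambda=\Z$.
\end{proof}

Statement (ii) says more than independence of the weight. One architecture can
approximate any continuous family of functions indexed by $w$.

\section{Size of architectures with an unknown shared weight}

The preceding proof gives no useful bound on the number of edges. In this
section we use it only to build a few components of constant size. High
accuracy is then obtained by repeatedly correcting a residual, which is the
principle of the negative feedback amplifier \cite{Black1934}.

\begin{theorem}\label{thm:size}
Let $\sigma$ be admissible, locally Lipschitz and universal on $W$. Suppose
that $\sigma''$ exists, is continuous and does not vanish on some open
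interval. For every $R\ge1$ there is $C=C(\sigma,W,R)$ with the following
property.

Let $F$ be computed by an architecture with $s\ge1$ edges, depth $d$, and
individually chosen weights in $[-R,R]$. Suppose that, for $x\in K$, all its
node values and their arguments lie in $[-R,R]$. Then for
$0<\varepsilon<\frac12$ there is an architecture with at most
\[
C\,s\bigl(d\log(2s)+\log(1/\varepsilon)\bigr)^3
\]
edges such that $|N(x;w)-F(x)|\le\varepsilon$ on $K\times W$.
\end{theorem}

\begin{proof}
All constants below depend only on $\sigma,W,R$. Let $t_0$ lie in the interval
where $\sigma''\ne0$. On this interval $\sigma'$ is a homeomorphism onto its
image. So for a large integer $k$ there is a continuous function $\psi$ on
$W$, with values in the interval, such that
\[
\sigma'(\psi(w))=\sigma'(t_0)+\frac1{2kw^8}.
\]
By Theorem~\ref{thm:glue}, we can choose $g_1(w),g_0(w)\in\cP$ close to $\psi$
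and $t_0$. Then
\[
A(r,w)=kw^2\bigl(\sigma(g_1+w^2r)-\sigma(g_1)-\sigma(g_0+w^2r)+\sigma(g_0)\bigr)
\]
is an element of $\cP$ with input $r$. It vanishes at $r=0$, and
$\partial_rA(0,w)$ is uniformly close to $1/(2w^4)$. Hence there is $\rho>0$
such that
\begin{equation}\label{eq:contract}
|r-2w^4A(r,w)|\le|r|/2\qquad\text{for }|r|\le\rho,\ w\in W .
\end{equation}

We claim that, from nodes with values $y,y'\in[-R-1,R+1]$ and integers
$|i|,|j|\le4$, one can compute $z=(iy+jy')/2$ with error at most $2^{-\ell}$
using $O(\ell^2)$ edges. Define
\[
r_m=w^2(iy+jy')-2w^4(b_1+\dots+b_m),\qquad m\ge0 .
\]
Given nodes $b_1,\dots,b_m$, the value $r_m$ is computed with $O(m+1)$ edges,
by paths of lengths two and four. Let $b_1$ be the output of a fixed
architecture with input $r_0$ that approximates $r_0/(2w^4)$ so well that
$|r_1|\le\rho$. It exists by Theorem~\ref{thm:glue}. For $m\ge1$ let
$b_{m+1}=A(r_m,w)$. By \eqref{eq:contract}, $|r_{m+1}|\le|r_m|/2$. Since
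\[
z-w^2(b_1+\dots+b_m)=\frac{r_m}{2w^2},
\]
a node with label $t$ fed by relays from $b_1,\dots,b_m$, with $m=O(\ell)$,
proves the claim. We call this construction an \emph{operation}.

Now consider a node of the given network with argument
$z=\sum_{i=1}^qc_ih_i$, $q\ge1$. Let $e$ be the least integer with $2^e>R$,
and let $e'=\lceil\log_2q\rceil$. Truncate $2^{-e}c_i$ to $\ell$ binary digits.
Its product with $h_i$ is obtained by $\ell$ operations
$y\mapsto(y+\beta h_i)/2$, $\beta\in\{0,\pm1\}$, starting from $0$. A binary
tree of averages, padded with zeros, then approximates $2^{-e-e'}z$, and
$e+e'$ doublings recover $z$. We give the last node the label of the original
node.

Suppose that the $h_i$ are known with error at most $E$. Each intermediate
value is then within $O(s^2(E+2^{-\ell}))$ of a number in $[-R,R]$, and the
last argument is within this distance of $z$. Here we used that averaging does
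not amplify errors and that the doublings amplify them by $2^{e+e'}=O(s)$.
Since $\sigma$ is Lipschitz on $[-R-1,R+1]$, induction on the depth bounds all
errors by $(C's)^{2d}2^{-\ell}$. A choice
$\ell=O(d\log(2s)+\log(1/\varepsilon))$ makes this less than $\varepsilon$,
which also keeps every operation within its range. There are $O(s\ell)$
operations, and so $O(s\ell^3)$ edges.
\end{proof}

The theorem applies to all activations in the first list of
Corollary~\ref{cor:examples}.

\section{Universality with independent weights of unknown law}

So far we have relied on exact cancellations between edges of equal weight.
With independent weights these are lost, and every edge distorts its signal by
a factor of order one. We therefore spread each signal over many nodes with
small values, in the spirit of von Neumann's multiplexing
\cite{vonNeumann1956}. The main difficulty is to give these values the right
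total without knowing the law.

We assume that $\sigma$ is continuously differentiable and satisfies
\begin{equation}\label{eq:exp}
\frac{e^t}{1+e^t}\le\sigma(t)\le e^t,\qquad|\sigma'(t)|\le e^t
\qquad(t\in\R).
\end{equation}
The logistic function and softplus have these properties. Note that
\eqref{eq:exp} gives $0\le e^t-\sigma(t)\le e^{2t}$.

\begin{theorem}\label{thm:iid}
Let $\sigma$ satisfy \eqref{eq:exp}, and let $\cM$ be a nonempty family of
probability laws on a bounded interval $[-b,b]$. Then $\sigma$ is universal on
$\cM$ if and only if
\begin{equation}\label{eq:mean}
\inf_{\mu\in\cM}\Bigl|\int t\,d\mu(t)\Bigr|>0 .
\end{equation}
Condition \eqref{eq:mean} is necessary for every continuous $\sigma$.
\end{theorem}

We prepare the proof of sufficiency with two lemmas. Let the means have
absolute value at least $a$, where we may take $0<a\le1\le b$. A relay
multiplies its signal by its sign and by a \emph{gain} $v$, the product of two
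independent weights. Different relays have independent gains. Put
\[
B=b^2,\qquad\nu=\E v\in[a^2,B],\qquad m(t)=\E e^{vt}.
\]
Both $\nu$ and $m$ depend on the unknown law. Since $|v|\le B$, Jensen's
inequality and Hoeffding's lemma give
\begin{equation}\label{eq:mgf}
0\le\log m(t)-\nu t\le B^2t^2/2 .
\end{equation}

The first lemma provides the calibration. It uses a chain in which each node
is inhibited by all earlier ones. The total inhibition then grows like
$\log(\nu M)$, where $M$ is the length of the chain, whatever the law is.

\begin{lemma}\label{lem:calibrate}
For every $\delta\in(0,1)$ there are an integer $M\ge1/\delta$ and an
architecture that does not use the inputs, with a finite list $(p_j)$ of its
nodes (repetitions allowed), such that for every $\mu\in\cM$, with probability
at least $1-\delta$,
\begin{equation}\label{eq:calibrate}
\Bigl|\nu M\prod_jm(-p_j)-1\Bigr|\le\delta,\qquad
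M\prod_jm(-2p_j)\le\delta .
\end{equation}
\end{lemma}

\begin{proof}
Implied constants depend only on $a$ and $b$. Put $c=a^2/2$ and
$h_*=a^2/(4B^2)$. For $0\le h\le h_*$, \eqref{eq:mgf} yields
\begin{equation}\label{eq:three}
\frac{m(-2h)}{m(-h)}\le e^{-ch},\qquad
\frac{m(-2h)}{m(-h)^2}\le e^{2B^2h^2},\qquad
\frac1{m(-h)}=1+\nu h+O(h^2).
\end{equation}

Let $h_0$ be a node with label $\sigma$, fed by $n_0$ negative relays from the
source $1$. By Chebyshev's inequality and \eqref{eq:exp}, we can choose $n_0$
so that $h_0\le h_*$ with probability at least $1-\delta/3$ for every
$\mu\in\cM$. We always have $h_0\ge h_{\min}:=\min_{|t|\le Bn_0}\sigma(t)>0$.
Choose $\theta>0$, and then an integer $\ell$, such that
\[
\theta\le\frac{h_*}2,\qquad\frac{4\theta}{c\,h_*^2}\le\frac\delta3,\qquad
e^{-c\ell h_{\min}}\le\theta .
\]
For $k\ge1$, let $\mathcal L_k$ be the list consisting of $\ell$ repetitions
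of $h_0$ followed by $h_1,\dots,h_{k-1}$. Let $h_k$ be a node with label
$\sigma$, fed by one negative relay from each entry of $\mathcal L_k$. Thus
$h_k=\sigma(-T_k)$, where $T_k$ is the sum of the entries of $\mathcal L_k$
multiplied by new independent gains. The required list will be $\mathcal L_M$
for a large $M$.

Condition on a value $h_0\le h_*$. For the analysis, replace the recursion by
its truncated version $h_k=\min(\sigma(-T_k),h_*)$, with the same gains. We
shall see that the truncation is unlikely ever to act. Let $\E_k$ denote
conditional expectation given $h_1,\dots,h_{k-1}$, and put
\[
P_k=\E_ke^{-T_k}=\prod_{p\in\mathcal L_k}m(-p),\qquad
Q_k=\E_ke^{-2T_k}=\prod_{p\in\mathcal L_k}m(-2p).
\]
By \eqref{eq:exp}, $e^{-T_k}-e^{-2T_k}/h_*\le h_k\le e^{-T_k}$. Therefore
\begin{equation}\label{eq:moments}
P_k-Q_k/h_*\le\E_kh_k\le P_k,\qquad\E_kh_k^2\le Q_k .
\end{equation}
Let $S_k=h_1+\dots+h_{k-1}$. The first estimate in \eqref{eq:three} gives
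$Q_k\le\theta e^{-cS_k}P_k$. Since $\theta\le h_*/2$, it follows from
\eqref{eq:moments} that $P_k\le2\E_kh_k$. Hence
\begin{equation}\label{eq:squares}
\E\sum_{k\ge1}h_k^2\le\E\sum_{k\ge1}Q_k
\le2\theta\,\E\sum_{k\ge1}h_ke^{-cS_k}\le\frac{4\theta}c .
\end{equation}
In the last step we used
$h_ke^{-cS_k}\le2\int_{S_k}^{S_{k+1}}e^{-cs}\,ds$.

By Markov's inequality, the event $G=\{\sum_{k\ge1}h_k^2<h_*^2\}$ has
probability at least $1-\delta/3$. On $G$ the truncation never acts, so the
$h_k$ are the true node values. On $G$ the second estimate in
\eqref{eq:three} also gives
\[
Q_k/P_k^2\le H:=\exp\bigl(2B^2(\ell+1)h_*^2\bigr)\qquad\text{for all }k .
\]
Let $I_k$ be the indicator of the event $Q_k/P_k^2\le H$. It is determined by
$h_1,\dots,h_{k-1}$.

Now consider the increments
\[
D_k=\frac1{P_{k+1}}-\frac1{P_k}=\frac{\nu h_k+O(h_k^2)}{P_k}.
\]
When $I_k=1$, \eqref{eq:moments} gives
\[
\E_kD_k=\nu+O(Q_k/P_k)=\nu+O\bigl(\sqrt{HQ_k}\bigr),\qquad
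\E_kD_k^2=O(H).
\]
The variables $I_k(D_k-\E_kD_k)$ are orthogonal. Moreover,
$\sum_{k<M}\E\sqrt{Q_k}=O(\sqrt M)$ by \eqref{eq:squares} and the
Cauchy--Schwarz inequality. It follows that
\[
\E\Bigl|\sum_{k<M}I_k(D_k-\nu)\Bigr|=O\bigl(\sqrt{HM}\bigr).
\]
On $G$ all $I_k$ equal $1$ and the sum telescopes. So on $G$, outside an event
of probability at most $\delta/3$,
\[
\frac1{P_M}=\frac1{P_1}+\nu(M-1)+O\bigl(\sqrt{HM}/\delta\bigr),\qquad
Q_M\le HP_M^2 .
\]
Here $0<1/P_1\le e^{B\ell}$, and $\ell$ and $H$ do not depend on $M$ or $\mu$.
Thus \eqref{eq:calibrate} holds on this event once $M$ is large enough,
uniformly in $\mu$. The three exceptional events have total probability at
most $\delta$.
\end{proof}

Fix a compact set $K\subset\R^n$. Let $\|\cdot\|$ be the uniform norm on $K$,
and let $\|h\|_{\Lip}$ be the sum of $\|h\|$ and the Lipschitz constant of
$h$. We work with sequences of architectures and suppress the index. An event
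is \emph{likely} if its probability tends to $1$ uniformly in $\mu\in\cM$. We
write $X\to0$ if $|X|\le\varepsilon$ is likely for every $\varepsilon>0$. The
use of a finite net in $K$ shows that, for a random function $X$ and a
constant $C$,
\begin{equation}\label{eq:net}
\|X\|_{\Lip}\le C\text{ is likely, and }X(x)\to0\text{ for each }x
\quad\Longrightarrow\quad\|X\|\to0 .
\end{equation}

\begin{definition}
A \emph{bundle} is a sequence of architectures, each with a finite list of
nodes $h_i$ and signs $s_i$, such that $\sum_i\|h_i\|_{\Lip}\le C$ is likely
for some constant $C$. The bundle \emph{carries} a family
$g=(g_\mu)_{\mu\in\cM}$ of functions on $K$ if
\[
\Bigl\|\nu\sum_is_ih_i-g_\mu\Bigr\|\to0
\qquad\text{and}\qquad\sum_i\|h_i\|^2\to0 .
\]
\end{definition}

To \emph{feed} a bundle into a node means to add a relay of sign $s_i$ from
each $h_i$ to that node. A carried family is bounded uniformly in $\mu$.

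\begin{lemma}\label{lem:bundle}
\textup{(a)} Suppose that a bundle carrying $g$ is fed into a new node $y$
with label $t$. Then $\|y-g_\mu\|\to0$, and $y$ alone forms a bundle.

\textup{(b)} Suppose that a bundle satisfies
$\|\prod_im(s_ih_i)-G_\mu\|\to0$ for a family $G=(G_\mu)$. Then for every
$\gamma\in\R$ some bundle carries $\gamma G$.
\end{lemma}

\begin{proof}
(a) We have $y=\sum_is_iv_ih_i$ with new independent gains, so
$\|y\|_{\Lip}\le BC$ is likely. Given the $h_i$, the variable $y(x)$ has mean
$\nu\sum_is_ih_i(x)$ and variance at most $B^2\sum_i\|h_i\|^2$. Apply
Chebyshev's inequality and \eqref{eq:net} to $y-\nu\sum_is_ih_i$.

(b) Add to the architectures those of Lemma~\ref{lem:calibrate}, with
$\delta\to0$ along the sequence. Then add $\lfloor|\gamma|M\rfloor$ nodes
$q_l$ with label $\sigma$. Feed the bundle into each $q_l$, and add to each a
negative relay from every $p_j$. Thus
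\[
q_l(x)=\sigma\bigl(Z_l(x)-T_l\bigr),\qquad
Z_l=\sum_is_iv_{li}h_i,\qquad T_l=\sum_jv'_{lj}p_j .
\]
Condition on the $h_i$ and $p_j$, in the likely event that
$\sum_i\|h_i\|_{\Lip}\le C$ and \eqref{eq:calibrate} hold. Then all the $Z_l$
and $T_l$ are independent, and $\|Z_l\|_{\Lip}\le BC$. With $\xi_l=e^{-T_l}$,
we have
\[
|\nu M\,\E\xi_l-1|\le\delta,\qquad M\,\E\xi_l^2\le\delta,\qquad
\E e^{Z_l(x)}=\Pi(x):=\prod_im(s_ih_i(x)).
\]
Consequently $\sum_l\xi_l^2\to0$ and $\nu\sum_l\xi_l-|\gamma|\to0$. By
\eqref{eq:exp}, there is a constant $C'$ such that
\[
\|q_l\|_{\Lip}\le C'\xi_l,\qquad\|q_l-\xi_le^{Z_l}\|\le C'\xi_l^2,\qquad
\|\Pi\|_{\Lip}\le C' .
\]
So the $q_l$ form a bundle, and $\sum_l\|q_l\|^2\to0$. For fixed $x$, the sum
$\nu\sum_l\xi_le^{Z_l(x)}$ has conditional mean $(|\gamma|+O(\delta))\Pi(x)$
and conditional variance $O(\delta)$. By \eqref{eq:net},
$\bigl\|\nu\sum_lq_l-|\gamma|\Pi\bigr\|\to0$. It remains to give every $q_l$
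the sign of $\gamma$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:iid}]
Assume \eqref{eq:mean}. Let $\mathcal G$ be the set of families carried by
some bundle. Joining lists and reversing signs shows that $\mathcal G$ is an
additive group. For $g\in\mathcal G$ and $\gamma\in\R$, it contains
\begin{equation}\label{eq:closure}
\gamma e^{g},\qquad\gamma\,m(\pm x_j),\qquad\gamma\,m(\pm g).
\end{equation}
All three follow from Lemma~\ref{lem:bundle}(b). For the first, use a bundle
carrying $g$ and note that, by \eqref{eq:mgf},
\[
\prod_im(s_ih_i)=\exp\Bigl(\nu\sum_is_ih_i+O\Bigl(\sum_i\|h_i\|^2\Bigr)\Bigr).
\]
For the second, use the single node $x_j$ with either sign. For the third, use
the single node $y$ of Lemma~\ref{lem:bundle}(a).

The inputs appear in \eqref{eq:closure} only through the unknown function $m$.
We next undo this distortion. Let $|x_j|\le r$ on $K$ for all $j$, and put
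$\varphi(t)=\frac12(m(t)-m(-t))$. The moments of a gain are squares,
$\E v^k=(\int t^k\,d\mu)^2$. Hence, for $|t|\le r$,
\[
a^2\le\varphi'(t)=\sum_{k\ge0}\frac{\E v^{2k+1}}{(2k)!}\,t^{2k}
\le L:=Be^{Br}.
\]
Define
\[
y_j^{(0)}=0,\qquad
y_j^{(k+1)}=y_j^{(k)}+\frac{\varphi(x_j)-\varphi(y_j^{(k)})}{L}.
\]
By \eqref{eq:closure}, all these families lie in $\mathcal G$. By the mean
value theorem, $y_j^{(k)}$ stays between $0$ and $x_j$, and
\[
|y_j^{(k)}-x_j|\le r\,(1-a^2/L)^k\qquad\text{for all }\mu\in\cM .
\]

Let $f\in C(K)$ and $\varepsilon>0$. By the Stone--Weierstrass theorem, some
finite sum $E(x)=\sum_l\gamma_le^{\alpha_l\cdot x}$ with $\alpha_l\in\Z^n$
satisfies $\|E-f\|<\varepsilon/3$. For large $k$, the family
$g=E(y_1^{(k)},\dots,y_n^{(k)})$ satisfies $\|g_\mu-E\|<\varepsilon/3$ for all
$\mu$. It belongs to $\mathcal G$ by \eqref{eq:closure}. Feed a bundle
carrying $g$ into an output node. By Lemma~\ref{lem:bundle}(a), a sufficiently
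late architecture of the sequence has $\|N-f\|\le\varepsilon$ with probability
at least $1-\varepsilon$ for every $\mu\in\cM$. This proves sufficiency.

\medskip
For necessity, let $\sigma$ be continuous and universal on $\cM$, and suppose
that \eqref{eq:mean} fails. Some sequence in $\cM$ then converges weakly to a
law $\mu_0$ on $[-b,b]$ with mean zero. For each $\varepsilon\in(0,1)$ there
is an architecture with
\begin{equation}\label{eq:one}
\Prob_\mu\bigl(|N(0;\omega)-1|\le\varepsilon\bigr)\ge1-\varepsilon
\end{equation}
for all $\mu\in\cM$. The event is a closed set of weight vectors, so
\eqref{eq:one} also holds for $\mu_0$.

If $\mu_0$ is concentrated at $0$, then $N=0$, a contradiction. Otherwise let
\[
\kappa=\max\Bigl(3,\ \int t^4\,d\mu_0\Big/\Bigl(\int t^2\,d\mu_0\Bigr)^2\Bigr).
\]
Condition on all weights except those on the edges into the output. Then
$X=N(0;\omega)$ is a fixed linear combination of independent variables with
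law $\mu_0$. So $\E X=0$ and $\E X^4\le\kappa(\E X^2)^2$. H\"older's
inequality gives
\[
\frac{\E X^2}{\kappa}\le(\E|X|)^2=4\bigl(\E\max(-X,0)\bigr)^2
\le4\,\E X^2\;\Prob(X<0).
\]
Hence $\Prob_{\mu_0}(N(0;\omega)\le0)\ge1/(4\kappa)$ for every architecture.
This contradicts \eqref{eq:one} when $\varepsilon<1/(4\kappa)$.
\end{proof}

For example, one logistic architecture approximates $f$ when the weights are
uniform on $[-1.9,2]$, when they all equal $-1$, and when each is $0$ or $1$
according to a fair coin. The architectures in the proof are very large, and
we claim no useful bound on their size.

In ordinary networks the logistic function and tanh are interchangeable, since
they differ by affine changes of the argument and the value. By
Corollary~\ref{cor:examples}, they also behave alike with a shared weight.
Independent weights separate them.

\begin{proposition}\label{prop:tanh}
Let $\sigma=\tanh$ and let $\mu$ be the uniform law on $[1,33]$. Every
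architecture with one input satisfies
\[
\Prob_\mu\bigl(|N(1;\omega)-1|\le\varepsilon\bigr)\le\sqrt\varepsilon
\qquad\text{for all }\varepsilon>0 .
\]
In particular, tanh is not universal on $\{\mu\}$.
\end{proposition}

\begin{proof}
Nodes that cannot be reached from a source have value zero. If the output is
one of them, the claim is trivial; otherwise we delete them. For a weight
$\omega$ with law $\mu$, and for $h\ne0$ and $s\in\R$,
\begin{equation}\label{eq:negative}
\E|\omega h+s|^{-1/2}\le\frac{|h|^{-1/2}}{32}\int_{-16}^{16}|t|^{-1/2}\,dt
=\frac{|h|^{-1/2}}2 .
\end{equation}
We show by induction that $\E|h_v|^{-1/2}\le2$ for every node at $x=1$. This
holds at the sources. At any other node, condition on all weights except that
of one incoming edge. By \eqref{eq:negative}, the argument $z$ of the node
satisfies $\E|z|^{-1/2}\le1$. Since $|\tanh z|^{-1/2}\le1+|z|^{-1/2}$, the
bound follows for each of the three labels. The same conditioning at the
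output gives $\E|N-1|^{-1/2}\le1$, and Markov's inequality completes the
proof.
\end{proof}

Three questions remain. We do not know exactly which activations are universal
on every family of laws on a bounded interval satisfying \eqref{eq:mean}; GELU
and the Gaussian are natural test cases. We do not know whether
Theorem~\ref{thm:glue} holds for the sine, which has no polynomial asymptote.
Finally, it would be interesting to know whether the architectures of
Theorem~\ref{thm:iid} can be made polynomial in $1/\varepsilon$ and in the
size of a trained network for the target.

\end{document}
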